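# The Value of Activation and Skip Connection Search: One Activation Function Matches Every Architecture in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Architecture Search (NAS) spends a large budget on choosing activation functions, skip connections and depth. Existing theory bounds the error of the selected network through its Neural Tangent Kernel (NTK), but does not say how much the selection can gain. We determine this gain in the kernel regime. A two-layer network whose activation is a smoothed *square root of ReLU* matches all fully connected and residual networks at once. On any $N$ $\delta$-separated unit inputs, in any dimension, its NTK matrix dominates that of every such network up to a factor $O(\log N\cdot\log(\delta^{-1}\log N))$, whatever the depth and the activations. For a wide range of $\delta$, no fixed network of this kind achieves a smaller order. At finite width, stochastic gradient descent on this one network reaches the test loss of the best architecture in hindsight, up to any fixed tolerance, with a polylogarithmic slowdown. For the standard depth-$L$ search space on arbitrary unit inputs, the slowdown is linear in $L$ up to logarithms, and a linear factor is unavoidable. By contrast, a shortlist of fixed size chosen from that space by a label-free score, such as the minimum eigenvalue of the NTK, can lose a factor exponential in $L$.

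## 1 Introduction

NAS selects a network from a search space whose size is exponential in the depth. Zhu et al. (2022) gave a theory for a basic instance, in which each layer chooses one of five activation functions and whether to have a skip connection. They bound the test error of each architecture through $\mathbf y^\top\mathbf K^{-1}\mathbf y$, where $\mathbf K$ is its NTK matrix and $\mathbf y$ is the label vector. They then estimate $\lambda_{\min}(\mathbf K)$ and propose it as a train-free search criterion.

Bounds on individual architectures do not compare architectures, and Zhu et al. point out that their estimates for different activations overlap. This leaves the question that motivates the search: *how much better can the best architecture for a task be than one fixed in advance, and can the minimum eigenvalue find it?*

Two known facts pull in opposite directions. ReLU networks of different depths have essentially the same reproducing kernel Hilbert space (RKHS) (Bietti and Bach, 2021; Chen and Xu, 2021), which suggests that architecture matters little. Yet every dot-product kernel with nonnegative coefficients is the NTK of some activation function (Simon et al., 2022), so a fixed network has an infinite-dimensional family of competitors.

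In this work, we answer both parts of the question in the kernel regime. Our contributions are as follows.

i) We give an explicit activation function whose two-layer NTK dominates the NTK of every fully connected or residual network, on every separated dataset, up to two logarithmic factors (Theorem 1). The bound does not depend on the dimension, or on the depth and activations of the competitor.

ii) We show that both logarithms are necessary (Theorem 2). For $e^{-\sqrt N}\le\delta\le(\log N)^{-2}$, unrestricted search therefore gains a worst-case factor $\Theta(\log N\cdot\log(1/\delta))$ in $\mathbf y^\top\mathbf K^{-1}\mathbf y$ over the best fixed choice.

iii) We compare test losses as well as bounds. At finite width, stochastic gradient descent (SGD) on our network learns whatever any searched architecture learns in the kernel regime (Theorem 3 and Corollary 4). For the depth-$L$ search space of Zhu et al., the slowdown is $L$ up to logarithms, and no fixed kernel avoids a factor of order $L$ (Theorem 5(i)).

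iv) We show that the minimum eigenvalue cannot guide the search in the worst case. Every label-free rule that keeps a fixed number of candidates can be slower than the best architecture by a factor $e^{\Omega(L)}$, even on the circle (Theorem 5(ii)).

**Technical challenges.** Dot-product kernels are usually compared coefficient by coefficient. This cannot give our result. The kernels $1,t,\dots,t^M$ are all NTKs, and a normalized kernel that dominates their coefficients loses a factor $M+1$. We show that $N$ points cannot resolve nearby degrees, so that each monomial is dominated by a spread-out mixture of its neighbors. For the exponential lower bound, we must control every sequence of activations and skip connections, including those whose variance never approaches a fixed point. We prove that a single number attached to each architecture limits the length scales at which it can learn.

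## 2 Related work

**Theory of NAS:** Oymak et al. (2021) bound the generalization error of search with a validation split and study activation search for shallow networks. Zhu et al. (2022) treat deep networks with mixed activations and skip connections. Train-free scores are proposed by Mellor et al. (2021), Chen et al. (2021) and Xu et al. (2021), and Shu et al. (2022) relate several of them to generalization bounds. These works do not bound the advantage of search over a fixed network.

**Comparison of neural kernels:** Bietti and Bach (2021) and Chen and Xu (2021) identify the RKHS of deep ReLU networks. Holzmüller and Schölpple (2026) extend this to most activations in use. These are norm equivalences for a fixed dimension and architecture, with constants that may depend on both. The closest work is that of Simon et al. (2022), who construct a two-layer network for each given kernel. Their activation depends on the kernel to be matched, so the search problem remains. We use one activation for all kernels. Kernels of powers of ReLU go back to Cho and Saul (2009).

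**Kernel mixtures and signal propagation:** Learning a mixture of kernels is a classical problem (Lanckriet et al., 2004), and an average of $r$ kernels trivially dominates each of them up to a factor $r$. Our Lemma 3 is a discrete relative of the Nikolskii-type inequalities for exponential sums (Borwein and Erdélyi, 2000), and we prove it directly. The gain in Appendix C is the product of the layerwise slopes of Poole et al. (2016). For a single activation, Xiao et al. (2020) describe how a large gain helps trainability and harms generalization.

## 3 Problem Settings

Inputs lie on the unit sphere $\mathbb S^{d-1}$. For a distribution $\mathcal D$ on $\mathbb S^{d-1}\times\{\pm1\}$, the risk of a predictor $f$ is
$$R(f)=\mathbb E_{\mathcal D}\,\ell(yf(x)),\qquad \ell(z)=\log(1+e^{-z}).$$
The zero predictor has risk $\log 2$.

*Notation:* The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For inputs $x_1,\dots,x_N$, the Gram matrix is $\mathbf P=(\langle x_i,x_j\rangle)$, its entrywise powers are $\mathbf P^{\circ k}$, and $\mathbf K=(K(\langle x_i,x_j\rangle))$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_K$ for the RKHS norm. For real labels $\mathbf y$, put
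$$\mathcal C(K)=\inf\{\|f\|_K^2: f(x_i)=y_i\text{ for all }i\}.$$
When $\mathbf K$ is invertible, this equals $\mathbf y^\top\mathbf K^{-1}\mathbf y$, the complexity term in the bounds of Arora et al. (2019), Cao and Gu (2019) and Zhu et al. (2022).

### 3.1 Neural Networks and Search Space

A network with $L$ hidden layers of width $m$ and standard Gaussian weights is given by
$$h_1=\sqrt2\,\sigma_1(W_1x),\qquad h_l=\sqrt2\,\sigma_l\Big(\frac{W_lh_{l-1}}{\sqrt m}\Big)+\alpha_lh_{l-1},\qquad f=\frac{\langle w,h_L\rangle}{\sqrt m},\tag{1}$$
where $\alpha_l\in\{0,1\}$ indicates a skip connection. Its infinite-width NTK is a function of $t=\langle x,x'\rangle$. Multiplying a kernel by a constant only rescales the step size, so we always normalize to $K(1)=1$.

**The standard search space:** $\mathcal S_L$ is the set of normalized NTKs of (1) with at most $L$ hidden layers and the activations of Zhu et al. These are ReLU, LeakyReLU with a slope in $(0,1)$, Tanh, Swish $z/(1+e^{-z})$, and the centered Sigmoid $1/(1+e^{-z})-1/2$.

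**The unrestricted search space:** Let
$$\mathcal K=\Big\{K(t)=\sum_{k\ge0}p_kt^k:\ p_k\ge0,\ \sum_kp_k=1\Big\}.$$
By Hermite expansion (Daniely et al., 2016), $\mathcal K$ contains the normalized NTK of (1) for every depth, every skip pattern and all activations that are Gaussian square-integrable together with their derivatives. Conversely, every member of $\mathcal K$ is the NTK of a network with one hidden layer (Simon et al., 2022, Theorem 3.1).

### 3.2 Algorithm

**Training a searched architecture:** In the kernel regime, SGD starts from $f_1=0$ and performs
$$f_{t+1}=f_t-\eta_t\,\ell'(y_tf_t(x_t))\,y_t\,K(\langle x_t,\cdot\rangle).$$
Since $\ell''\le1/4$, the usual stability threshold for the step size is $8$. We call a run *stable* if every $\eta_t\in[0,8]$.

Let $R_T(K)$ be the infimum of the risk over all stable runs with at most $T$ steps. This is generous to the search: examples may be repeated, and the examples, step sizes and stopping time may be chosen with knowledge of $\mathcal D$. The same definitions apply to any positive semidefinite kernel whose diagonal is at most one.

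**Training without search:** Fix an integer $M\ge2$. We define the *soft square root*
$$\psi(z)=\mathbb E_{\xi\sim\mathcal N(0,1)}\sqrt{\max\big(0,\ \sqrt{1-1/M}\,z+\xi/\sqrt M\big)}.$$
Let $Z=\mathbb E[\psi(\xi)^2+\psi'(\xi)^2]$. For parameters $\theta=(a_i,w_i)_{i\le m}$, put
$$F(x;\theta)=\frac1{\sqrt{Zm}}\sum_{i=1}^ma_i\psi(\langle w_i,x\rangle).$$

> **Algorithm 1: SGD with the soft square root**
>
> **Input:** i.i.d. examples $(x_t,y_t)_{t\le N}$, accuracy $\varepsilon$, parameters $M$ and $m$.
> 1. Draw $\theta_1$ with standard Gaussian entries, and set $f(x;\theta)=F(x;\theta)-F(x;\theta_1)$.
> 2. For $t=1,\dots,N$, set $\theta_{t+1}=\theta_t-\varepsilon\nabla_\theta\ell(y_tf(x_t;\theta_t))$.
>
> **Output:** $\hat f=f(\cdot;\theta_t)$ for a uniformly random $t\le N$, clipped to $[-\log(1/\varepsilon),\log(1/\varepsilon)]$.

Clipping does not change the predicted class.

## 4 Main result

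We state our one assumption and the kernel formulas first. We then compare kernel matrices, compare test losses at finite width, and finally treat label-free search. All proofs are in the appendix.

### 4.1 Assumptions

**Assumption 1 ($\delta$-separation).** Any two different inputs satisfy $|\langle x,x'\rangle|\le1-\delta$, where $\delta\in(0,1)$.

This is the usual condition that no two inputs are parallel. For example, the Boolean inputs $(x,1)/\sqrt{d+1}$ with $x\in\{\pm1\}^d$ satisfy it with $\delta=2/(d+1)$. Our results for $\mathcal S_L$ do not need it.

### 4.2 Recursive NTK and the soft square root

We use the standard recursion for the NTK of (1) (Jacot et al., 2018; Yang, 2020; cf. Zhu et al., 2022, Lemma 1). Set $A_0(t)=\Theta_0(t)=t$ and $\alpha_1=0$. Let $(u,v)$ be centered Gaussian with variances $A_{l-1}(1)$ and covariance $A_{l-1}(t)$. Then
$$\begin{aligned}G_l&=2\mathbb E[\sigma_l(u)\sigma_l(v)],& A_l&=G_l+\alpha_lA_{l-1},\\ \dot G_l&=2\mathbb E[\sigma_l'(u)\sigma_l'(v)],& \Theta_l&=(\dot G_l+\alpha_l)\Theta_{l-1}+G_l,\end{aligned}\tag{2}$$
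and $K=\Theta_L/\Theta_L(1)$.

**Lemma 1.** *The infinite-width NTK of $F$ is a kernel $K_\star(t)=\sum_kp_k^\star t^k$ in $\mathcal K$, and*
$$p_k^\star\ge\frac{c}{(k+1)\log M}\qquad\text{for }0\le k\le2M.\tag{3}$$
*Moreover, $Z\ge c$, $|\psi(z)|\le1+|z|^{1/2}$, $|\psi'|\le CM^{1/4}$ and $|\psi''|\le CM^{3/4}$.*

**Remark:** The exponent $1/2$ spreads the weight evenly over the dyadic ranges of degrees. The smoothing cuts this spread off near degree $M$.

### 4.3 The value of search for infinite width

**Theorem 1.** *Let $x_1,\dots,x_N$ be distinct and $\delta$-separated, in any dimension, and let $M\ge\log(2N)/\delta$. Then $\mathbf K_\star$ is invertible and*
$$\mathbf K\preceq C\log(2N)\log M\cdot\mathbf K_\star\qquad\text{for every }K\in\mathcal K.$$
*Consequently, for every label vector,*
$$\mathbf y^\top\mathbf K_\star^{-1}\mathbf y\le C\log(2N)\log M\cdot\inf_{K\in\mathcal K}\mathcal C(K).$$

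**Theorem 2.** *Let $N\ge C$ and $e^{-\sqrt N}\le\delta\le(\log N)^{-2}$. For every $K_0\in\mathcal K$, there are $N$ $\delta$-separated inputs in dimension $N+1$ and labels in $[0,1]$ such that*
$$\inf_{K\in\mathcal K}\mathcal C(K)\le1\qquad\text{and}\qquad\mathcal C(K_0)\ge c\log N\log(1/\delta).$$

**Remark:**

1. In the range of Theorem 2, the smallest admissible $M$ has $\log M=O(\log(1/\delta))$. The soft square root is therefore minimax optimal, up to a constant, among all the architectures of Section 3.1.
2. Only a crude lower bound on $\delta$ is needed, because $M$ enters through its logarithm.
3. Standard networks of fixed depth lose a polynomial factor. Two inputs with inner product $1-\delta$ and labels $\pm1$ have $\mathcal C(K)=2/(1-K(1-\delta))$. The infimum over $\mathcal K$ is $2$, while Lemma 5 gives $\mathcal C(K)\ge C^{-L}\delta^{-1/2}$ on $\mathcal S_L$.

### 4.4 Connection to generalization for finite width

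**Theorem 3.** *Let $B\ge1$ and $\varepsilon\in(0,1/4]$. Consider either of the following settings.*

*(a) $\mathcal A=\mathcal K$, the inputs of $\mathcal D$ lie in a $\delta$-separated set, and $M\ge C\log(B/\varepsilon)/\delta$.*

*(b) $\mathcal A=\mathcal S_L$, the distribution $\mathcal D$ is arbitrary, and $M\ge C^L(B/\varepsilon)^4$.*

*If $N\ge CB^2\varepsilon^{-2}\log(B/\varepsilon)\log M$ and $m\ge(MN)^C$, then Algorithm 1 satisfies*
$$\mathbb ER(\hat f)\le\inf\{R(f):K\in\mathcal A,\ \|f\|_K\le B\}+6\varepsilon.$$

**Corollary 4.** *In either setting, take $B^2=72T$ and the smallest admissible $M$ and $N$. Then*
$$\mathbb ER(\hat f)\le\inf_{K\in\mathcal A}R_T(K)+6\varepsilon,$$
*and the number of steps is*
$$N=O\Big(\frac{T}{\varepsilon^2}\log\frac T\varepsilon\cdot\log\frac{\log(T/\varepsilon)}{\delta}\Big)\ \text{ in (a)},\qquad N=O\Big(\frac{T}{\varepsilon^2}\log\frac T\varepsilon\cdot\Big(L+\log\frac T\varepsilon\Big)\Big)\ \text{ in (b)}.$$

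**Remark:** The corollary covers every search strategy, including an oracle that knows $\mathcal D$. For Boolean inputs and fixed $\varepsilon$, no choice of depth, activations and skip connections speeds up kernel-regime training by more than $O(\log T\cdot\log(d\log T))$, on any distribution.

In (a), the width is polynomial in $N$ and $1/\delta$. In (b), it is exponential in $L$, as it is in Zhu et al. At the end of Appendix D we give a random-feature variant with the same guarantee and width $N^C$.

### 4.5 Limits of fixed architectures and label-free search

A selection rule is *label-free* if its output depends only on the inputs, their distribution and its own randomness. Examples are rules that rank architectures by the minimum eigenvalue, trace, Frobenius norm or condition number of the NTK matrix, normalized or not.

**Theorem 5.** *Let $d=2$.*

*(i) Let $L\ge C$, and let $K_0$ be any continuous positive semidefinite kernel with diagonal at most one. There is a distribution on which some $K\in\mathcal S_L$ reaches expected risk at most $\log2-1/16$ with $256$ stable SGD steps on i.i.d. examples, whereas*
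$$R_T(K_0)\ge\log2-C\sqrt{T/L}\qquad\text{for all }T.$$

*(ii) For every $k\ge1$ there is $c_k>0$ such that the following holds for all large $L$. Consider a label-free rule that selects $k$ members of $\mathcal S_D$, where $D\le e^{c_kL}$. There is a distribution on which some $K\in\mathcal S_L$ reaches expected risk at most $\log2-c_k$ within $1/c_k$ stable SGD steps on i.i.d. examples. On the same distribution, with probability at least $1/2$, every selected kernel $K'$ satisfies*
$$R_T(K')\ge\log2-\sqrt T\,e^{-c_kL}\qquad\text{for all }T.$$

**Remark:** Part (i) matches Corollary 4(b) for constant $T$ and $\varepsilon$.

Part (ii) applies to Eigen-NAS (Zhu et al., 2022), which keeps the top $k$ candidates by a label-free score and then validates them. With $k=1$, it also shows that search is exponentially valuable against every fixed member of the standard space. By Corollary 4, the soft square root learns the same distributions in $O_k(L)$ steps. The exponential value of search is thus a property of the five standard activations, and one additional activation removes it.

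### 4.6 Proof sketch

For fixed $t>0$, the value $t^k$ is a smooth function of the *exponent* $k$. Interpolating in the exponent expresses $t^k$, up to an error $e^{-n}$, through degrees in $[k/2,3k/2]$ with coefficients of size $O(n/k)$. All matrices $\mathbf P^{\circ j}$ are positive semidefinite, so we may replace the coefficients by their absolute values. The result is dominated by a mixture with weights $1/(j+1)$, which is what (3) provides. Taking $n\approx\log N$ gives Theorem 1.

For Theorem 2, Chebyshev polynomials give datasets that isolate about $\log N$ different degrees in each of about $\log(1/\delta)$ dyadic ranges. A fixed kernel must give little weight to one of them.

For Theorem 3, convex duality turns domination into approximation of the competitor on the sample. We then use the online analysis of Cao and Gu (2019).

For Theorem 5, we show that a member of $\mathcal S_L$ with gain $\Gamma$ cannot distinguish inputs at angles far below $1/\Gamma$. It also treats inputs at angles far above $1/\sqrt\Gamma$ as unrelated. Deep Tanh networks solve tasks at exponentially different scales, and no single architecture covers two distant scales.

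## 5 Conclusion

In the kernel regime, search over activations, skip connections and depth has a closed-form minimax substitute: a two-layer network with a smoothed square root of ReLU. Its loss on separated data is a product of two logarithms, and both are necessary. Label-free search within the standard space can lose an exponential factor.

The results have several limitations. They concern normalized inputs and competitors trained in the kernel regime, so they do not limit gains from feature learning, convolution or attention. Corollary 4 counts gradient steps rather than distinct samples. Theorem 2 uses real labels, and we do not know whether its factor $\log N$ is needed for binary labels or within $\mathcal S_L$. Finally, the lower bounds are worst-case statements and we report no experiments. They are compatible with train-free scores being useful on particular benchmarks.

## Appendix introduction

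- Appendix A proves Lemma 1.
- Appendix B proves Theorems 1 and 2.
- Appendix C bounds the kernels of the standard search space.
- Appendix D proves Theorem 3 and Corollary 4.
- Appendix E proves Theorem 5.

## A The NTK of the soft square root

*Proof of Lemma 1.* Let $r(z)=\sqrt{\max(0,z)}$ and $J_k=\mathbb E[r(\xi)\mathrm{He}_k(\xi)]$, where $\mathrm{He}_k$ are the probabilists' Hermite polynomials. Clearly $J_0,J_1>0$.

The function $r$ is locally absolutely continuous, so Gaussian integration by parts gives $\mathbb E[r'\mathrm{He}_j]=J_{j+1}$. We also have $zr'(z)=r(z)/2$ and $z\,\mathrm{He}_k=\mathrm{He}_{k+1}+k\,\mathrm{He}_{k-1}$. Together these give
$$J_{k+2}=(\tfrac12-k)J_k.$$
Hence the numbers $b_k=(k+1)^2J_k^2/k!$ are positive, and
$$\frac{b_{k+2}}{b_k}=\frac{(k+3)^2(k-1/2)^2}{(k+1)^3(k+2)}=1+O(k^{-2}).$$
The products of these ratios converge to positive limits along even and along odd $k$. Thus $c\le b_k\le C$ for all $k$.

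Put $\rho=\sqrt{1-1/M}$ and $\tau=M^{-1/2}$. Passing from $r$ to $\psi$ multiplies the $k$-th Hermite coefficient by $\rho^k$. For standard Gaussians $u,v$ with correlation $t$, it follows that
$$ZK_\star(t)=\mathbb E[\psi(u)\psi(v)]+t\,\mathbb E[\psi'(u)\psi'(v)]=\sum_{k\ge0}\frac{b_k\rho^{2k}}{k+1}t^k.$$
Since $\sum_k\rho^{2k}/(k+1)=\rho^{-2}\log M$, we have $c\log M\le Z\le C\log M$. For $k\le2M$ we have $\rho^{2k}\ge1/16$, which proves (3).

Finally, $|r(z)-r(z')|\le|z-z'|^{1/2}$. This gives the bound on $\psi$. It also gives the bounds on the derivatives, through
$$\psi^{(j)}(z)=(\rho/\tau)^j\,\mathbb E\big[(r(\rho z+\tau\xi)-r(\rho z))\mathrm{He}_j(\xi)\big],\qquad j=1,2.\qquad\square$$

## B The value of search for infinite width

### B.1 Relevant Lemmas

**Lemma 2.** *Let $n\ge1$ and $k\ge4n$ be integers. There are real numbers $\lambda_j$ with $|\lambda_j|\le8n/k$ such that*
$$\Big|t^k-\sum_{k/2\le j\le3k/2}\lambda_jt^j\Big|\le e^{-n}\qquad\text{for all }t\in[-1,1].$$

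*Proof.* Consider Lagrange interpolation at the $2n$ nodes $-n+1,\dots,n$, evaluated at $\zeta\in[0,1]$. The weight of the node $r$ is
$$\omega_r(\zeta)=\prod_{j\ne r}\frac{\zeta-j}{r-j}.$$
We claim that $|\omega_r(\zeta)|\le1$. The denominator has absolute value $(n-r)!\,(n-1+r)!\ge n!\,(n-1)!$. For $r=0$, the numerator has absolute value
$$(n-\zeta)\prod_{j=1}^{n-1}(j^2-\zeta^2)\le n!\,(n-1)!.$$
The case $r=1$ is symmetric. Any other node is at least as far from $\zeta$ as $0$ or $1$ is, so omitting it gives a product that is no larger. This proves the claim. The same computation gives
$$\prod_j|\zeta-j|\le(n!)^2\le2^{-n}(2n)!.$$

Let $h=\lfloor k/(4n)\rfloor$, so that $h\ge k/(8n)$. For $t=e^{-u}\in(0,1]$, we interpolate $E(x)=t^{k+2h(x-\zeta)}$. On $[-n+1,n]$ the exponent is at least $k/2$. Maximizing over $u\ge0$ gives
$$|E^{(2n)}(x)|\le(2hu)^{2n}e^{-uk/2}\le\Big(\frac{8hn}{ek}\Big)^{2n}\le(2/e)^{2n}.$$
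The Lagrange remainder formula now yields
$$\Big|t^k-\sum_r\omega_r(\zeta)\,t^{k+2h(r-\zeta)}\Big|\le2^{-n}(2/e)^{2n}\le e^{-n}.$$

Average this over $\zeta=0,1/h,\dots,(h-1)/h$. The exponents that occur are distinct integers in $[k/2,3k/2]$, so each coefficient is at most $1/h\le8n/k$ in absolute value. All exponents are positive and have the parity of $k$. The estimate therefore extends to $t\in[-1,0]$. $\square$

**Lemma 3.** *For any unit inputs, any $v\in\mathbb R^N$ and any integers $n\ge1$ and $0\le k\le M$,*
$$v^\top\mathbf P^{\circ k}v\le Cn\log M\cdot v^\top\mathbf K_\star v+e^{-n}\|v\|_1^2.$$

*Proof.* Put $Q_j=v^\top\mathbf P^{\circ j}v$. By the Schur product theorem, $Q_j\ge0$. If $k\ge4n$, applying Lemma 2 to each entry gives
$$Q_k\le\frac{8n}k\sum_{j\le3k/2}Q_j+e^{-n}\|v\|_1^2\le16n\sum_{j\le2M}\frac{Q_j}{j+1}+e^{-n}\|v\|_1^2.$$
If $k<4n$, the last bound holds because $Q_k\le4nQ_k/(k+1)$. We conclude by (3). $\square$

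### B.2 Proof of Theorem 1

Take $n=\lceil\log(4N)\rceil$, and let $\Lambda=Cn\log M$ be the factor in Lemma 3. Since $\|v\|_1^2\le N\|v\|_2^2$,
$$\mathbf P^{\circ k}\preceq\Lambda\mathbf K_\star+\tfrac14\mathbf I\qquad(k\le M).$$
For $k\ge M$, the off-diagonal entries in each row of $\mathbf P^{\circ k}$ have absolute sum at most $Ne^{-\delta M}\le1/2$. As in Zhu et al. (2022), Gershgorin's theorem gives
$$\tfrac12\mathbf I\preceq\mathbf P^{\circ k}\preceq\tfrac32\mathbf I\qquad(k\ge M).$$
At $k=M$, the two displays imply $\frac14\mathbf I\preceq\Lambda\mathbf K_\star$. Substituting this back shows that $\mathbf P^{\circ k}\preceq6\Lambda\mathbf K_\star$ for every $k\ge0$.

Averaging with the weights $p_k$ proves the matrix inequality. The second claim follows from $\mathcal C(K)=\sup_v(2v^\top\mathbf y-v^\top\mathbf Kv)$. $\square$

### B.3 Proof of Theorem 2

Let $n$ be the largest odd integer not exceeding $(\log N)/16$. Let $J$ be the number of integers $b\ge0$ with $H_b:=n2^b\le1/\delta$. Since $n\le\delta^{-1/2}$, we have $J\ge\frac12\log_2(1/\delta)$. Since $\delta\ge e^{-\sqrt N}$, we have $nJ\le N^{2/3}$ for large $N$.

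**Localized functions of the degree.** Let $T_n$ be the Chebyshev polynomial, and put
$$V(x)=\frac{\sin(n\arcsin x)}{nx}=\pm\frac{T_n(x)}{nx}.$$
This is a polynomial of degree $n-1$. It satisfies $V(0)=1$ and $|V(x)|\le\min(1,1/(n|x|))$ on $[-1,1]$.

For $0\le i<n$ and $0\le b<J$, define
$$z_i=e^{-1-i/n},\qquad U_i(z)=\frac{z(1-z)}{z_i(1-z_i)}V(z-z_i),\qquad h_{b,i}(j)=U_i(e^{-j/H_b}).$$
Then $h_{b,i}(k)=1$ at the integer $k=(n+i)2^b$.

We have $z_i(1-z_i)\ge1/9$. The points $z_i$ are at least $e^{-2}/n$ apart, so $\sum_iV(z-z_i)^2\le C$ on $[0,1]$. For $z=e^{-j/H_b}$ with $j\ge1$, we have $z(1-z)\le\min(j/H_b,H_b/j)$. Also $h_{b,i}(0)=0$. Summing a geometric series in $b$ gives
$$\sum_{b,i}h_{b,i}(j)^2\le C\qquad\text{for every }j\ge0.$$
Write $K_0=\sum_jp_jt^j$. By averaging over the $nJ$ pairs, there is a pair $(b,i)$ for which $h=h_{b,i}$ satisfies
$$\sum_jp_jh(j)^2\le\frac C{nJ}.\tag{4}$$

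**The dataset.** Write $U_i(z)=\sum_{r=1}^{n+1}u_rz^r$. The absolute values of the coefficients of $T_n$ sum to at most $3^n$, by its three-term recurrence. The shift by $z_i$ multiplies this sum by at most $2^n$. Hence $\sum_r|u_r|\le18\cdot6^n$.

Put $\nu_r=e^{-r/H_b}$, so that $h(j)=\sum_ru_r\nu_r^j$. Split $\{1,\dots,N\}$ into $n+1$ groups of sizes $N_r\ge N/(2n+2)$. Let $e_0,\dots,e_N$ be an orthonormal basis. For an index $s$ in group $r$, set
$$x_s=\nu_re_0+\sqrt{1-\nu_r^2}\,e_s,\qquad y_s=\nu_r^k,\qquad v_s=u_r/N_r.$$
Different inputs have inner products in $[0,e^{-2/H_b}]\subset[0,1-\delta]$. The labels are the values of $\langle e_0,\cdot\rangle^k$, which has norm one for the kernel $t^k\in\mathcal K$. Thus $\inf_K\mathcal C(K)\le1$.

**The lower bound.** By construction,
$$v^\top\mathbf y=h(k)=1,\qquad v^\top\mathbf P^{\circ j}v\le h(j)^2+\|v\|_2^2.$$
Since $36^n\le N^{1/4}$, we have $\|v\|_2^2\le Cn36^n/N\le N^{-2/3}\le1/(nJ)$ for large $N$. With (4), this gives $v^\top\mathbf K_0v\le C/(nJ)$.

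By Cauchy–Schwarz, every interpolant $f$ satisfies $1=(v^\top\mathbf y)^2\le\|f\|_{K_0}^2\,v^\top\mathbf K_0v$. Therefore $\mathcal C(K_0)\ge cnJ\ge c\log N\log(1/\delta)$. $\square$

## C Kernels with mixed activation functions and skip connections

Consider one layer with activation $\sigma$, skip indicator $\alpha$ and input variance $q>0$. For centered Gaussians $u,v$ with variance $q$ and correlation $r$, put
$$g(r)=2\mathbb E[\sigma(u)\sigma(v)],\qquad\dot g(r)=2\mathbb E[\sigma'(u)\sigma'(v)].$$
Both are power series with nonnegative coefficients, and $g'=q\dot g$. The output variance, the correlation map and its slope at one are
$$q_+=g(1)+\alpha q,\qquad\phi(r)=\frac{g(r)+\alpha qr}{q_+},\qquad\chi=\phi'(1)=\frac{q(\dot g(1)+\alpha)}{q_+}.$$

**Lemma 4.** *For the five standard activations, $\alpha\in\{0,1\}$, $q>0$ and $s\in[0,1]$:*

*(a) $\chi\ge1$, $\dot g(1)\le3$ and $q_+\ge c\min(q,1)$;*

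*(b) $g(1-s)/g(1)\ge1-C\sqrt s$ and $\phi'(1-s)/\chi\ge1-C\chi\sqrt s$;*

*(c) $1-\phi(1-s)\ge s/(1+C\sqrt s)^2$.*

*Proof.* All five activations satisfy $|\sigma'|\le1.1$, so $\dot g(1)\le3$. They also satisfy $\sigma(0)=0$. Apply the Gaussian Poincaré inequality to the odd extensions of $\sigma$ from the two half-lines, and add the results. This gives $g(1)\le q\dot g(1)$, and hence $\chi\ge1$.

Next, let $r=1-s$. The variables $(u+v)/2$ and $(u-v)/2$ are independent. The first has variance at least $q/2$, and the second has variance $qs/2$. A fixed point therefore lies between $u$ and $v$ with probability at most $C\sqrt s$. For a function $h$ of total variation $V$, integrating this bound against $|dh|$ gives
$$\mathbb E(h(u)-h(v))^2\le V\,\mathbb E|h(u)-h(v)|\le CV^2\sqrt s.\tag{5}$$
Each $\sigma'$ has bounded variation, and $\dot g(1)-\dot g(1-s)=\mathbb E(\sigma'(u)-\sigma'(v))^2$. Thus
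$$1-\frac{\phi'(1-s)}\chi\le\frac{C\sqrt s}{\dot g(1)+\alpha}.\tag{6}$$
We prove the rest of (a) and (b) in two cases.

*Case 1: ReLU, LeakyReLU or Swish with any $q$, or Tanh or Sigmoid with $q\le1$.* For the first three activations, $\sigma'(z)+\sigma'(-z)\ge1$ almost everywhere, so $\dot g(0)=2(\mathbb E\sigma'(u))^2\ge1/2$. For the other two, $\sigma'$ is positive and bounded below on $[-1,1]$, so $\dot g(0)\ge c$.

It follows that $\dot g(1)\ge c$ and $g(1)\ge g'(0)\ge cq$. The claims now follow from (6) and from $g(1)-g(1-s)\le3qs$.

*Case 2: Tanh or Sigmoid with $q>1$.* Here $c\le g(1)\le2$, and $\dot g(1)\ge c\,\mathbb P(|u|\le1)\ge c/\sqrt q$. The first part of (b) is (5) with $h=\sigma$.

If $\alpha=1$, the second part is immediate from (6). If $\alpha=0$, then $\chi\dot g(1)\ge q\dot g(1)^2/2\ge c$. So $1/\dot g(1)\le C\chi$, and (6) again applies.

It remains to prove (c). For Tanh and Sigmoid, $\phi$ is convex on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$, so $\phi(r)\le r$. For the other three activations, (6) and $1/2\le\dot g\le3$ give
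$$\phi'(1-s)\ge\max(1/6,\,1-C\sqrt s).$$
This is at least $(1+C\sqrt s)^{-2}$ after enlarging $C$. By convexity, $1-\phi(1-s)\ge s\,\phi'(1-s)$. $\square$

The *gain* of a network is the product of the slopes $\chi$ of its layers.

**Lemma 5.** *Let $s\in(0,1]$.*

*(a) Every $K\in\mathcal S_L$ has a gain $\Gamma\in[1,C^L]$ and satisfies*
$$K(1-s)\le\frac{CL^3}{\Gamma s},\qquad1-K(1-s)\le CL\Gamma\sqrt s.$$

*(b) Let $K_l^{\tanh}$ be the kernel of $l$ Tanh layers without skip connections, and let $\gamma_l$ be its gain, with $\gamma_0=1$. There are constants $1<\chi_-\le\chi_+$ such that $\gamma_l/\gamma_{l-1}\in[\chi_-,\chi_+]$, and*
$$K_l^{\tanh}(1-s)\le\frac C{\sqrt{\gamma_ls}},\qquad1-K_l^{\tanh}(1-s)\le C\gamma_ls.$$

*Proof.* (a) The bounds increase with $L$, so we may assume that the network has exactly $L$ layers. Put $q_l=A_l(1)$, $G_0(t)=t$ and $\Gamma_l=\prod_{p\le l}\chi_p$. Let $\rho_l=\phi_l\circ\dots\circ\phi_1$ and $\Phi_l=\phi_L\circ\dots\circ\phi_{l+1}$, where an empty composition is the identity. Unrolling (2) gives
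$$\frac{\Theta_L(t)}{q_L}=\sum_{l=0}^L\frac{G_l(t)}{q_l}\prod_{p>l}\phi_p'(\rho_{p-1}(t))=\sum_{l=0}^L\frac{G_l(t)}{q_l}\Phi_l'(\rho_l(t)).\tag{7}$$
By Lemma 4(a), $1\le\Gamma\le4^L/q_L\le C^L$.

The term $l=0$ in (7) shows that $\Theta_L(1)/q_L\ge\Gamma$. Each $\Phi_l$ is a convex self-map of $[0,1]$, so $\Phi_l'(r)\le1/(1-r)$. Also $\Phi_l'(r)\le\Phi_l'(1)=\Gamma/\Gamma_l$ and $G_l\le q_l$. Hence
$$K(1-s)\le\frac1\Gamma\sum_{l=0}^L\min\Big(\frac\Gamma{\Gamma_l},\ \frac1{1-\rho_l(1-s)}\Big).\tag{8}$$
Let $s_l=1-\rho_l(0)$, so that $s_0=1$. Lemma 4(c) gives $s_l^{-1/2}\le s_{l-1}^{-1/2}+C$, and therefore $s_l\ge c/(l+1)^2$. By convexity, $1-\rho_l(1-s)\ge s\,s_l$. Substituting into (8) proves the first bound.

For the second bound, (7) writes $K(t)$ as a convex combination of the products
$$\frac{G_l(t)}{G_l(1)}\prod_{p>l}\frac{\phi_p'(\rho_{p-1}(t))}{\chi_p}.\tag{9}$$
At $t=1-s$, all factors lie in $[0,1]$, and $1-\rho_{p-1}(t)\le\Gamma_{p-1}s$. By Lemma 4(b) and $\chi_p\sqrt{\Gamma_{p-1}}\le\Gamma$, each factor is at least $1-C\Gamma\sqrt s$. There are at most $L+1$ factors, which proves the bound.

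(b) The variance map $q\mapsto2\mathbb E\tanh^2(\sqrt q\,\xi)$ is increasing, is bounded by $2$, and has slope $2$ at zero. Starting from $q_0=1$, the variances therefore stay in a fixed compact subinterval of $(0,2]$.

The Poincaré inequality is strict for Tanh. By compactness, every layer has $\chi\in[\chi_-,\chi_+]$ with $\chi_->1$, and $\phi''(1)\le C$.

Since $\rho_i(t)\le t$ on $[0,1]$, and a minimum is at most the geometric mean, (8) gives
$$K_l^{\tanh}(1-s)\le\sum_{i=0}^l(\gamma_i\gamma_ls)^{-1/2}\le C(\gamma_ls)^{-1/2}.$$
In (9), the factor belonging to layer $p$ is now at least $1-C\gamma_ps$. Summing a geometric series gives the last bound. $\square$

## D Generalization at finite width

### D.1 Proof of Theorem 3

Fix $K\in\mathcal A$ and $f^\circ$ with $\|f^\circ\|_K\le B$. Put $\varepsilon_1=(\varepsilon/B)^2$ and $n=\lceil\log(4/\varepsilon_1)\rceil$. Let $\Lambda=Cn\log M\ge1$ be the factor in Lemma 3. The hypothesis on $N$ ensures that $N\ge\Lambda/\varepsilon_1$.

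**Step 1: approximate domination.** We claim that for every sample and every $v$,
$$v^\top\mathbf Kv\le\Lambda\,v^\top\mathbf K_\star v+\tfrac12\varepsilon_1\|v\|_1^2.\tag{10}$$
Lemma 3 handles the degrees $k\le M$ with error $\frac14\varepsilon_1\|v\|_1^2$.

In setting (a), for $k>M$, the entries of $\mathbf P^{\circ k}-\mathbf P^{\circ M}$ have absolute value at most $2e^{-\delta M}\le\varepsilon_1/4$. This remains true when inputs are repeated. So we may replace each such degree by $M$.

In setting (b), Lemma 5(a) gives
$$\sum_{k>M}p_k\le2\big(1-K(1-1/M)\big)\le C^L/\sqrt M\le\varepsilon_1/4,$$
and $v^\top\mathbf P^{\circ k}v\le\|v\|_1^2$ for every $k$. Thus (10) holds in both settings.

**Step 2: initialization.** Let $\mathbf J$ be the matrix with rows $\nabla_\theta f(x_t;\theta_1)$. Let $\mathcal E$ be the event that $\max_i|a_i|\le m^{1/4}$ at initialization and that every entry of $\mathbf J\mathbf J^\top-\mathbf K_\star$ has absolute value at most $1/(2N)$.

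Given the sample, each entry of $\mathbf J\mathbf J^\top$ is an average of $m$ i.i.d. terms. Their mean is the corresponding entry of $\mathbf K_\star$, and their second moment is at most $CM$ by Lemma 1. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le CMN^4/m+2me^{-\sqrt m/2}\le1/N\le\varepsilon^2.$$
In Steps 3 and 4 we work on $\mathcal E$.

**Step 3: a comparator.** Let $\mathbf f^\circ=(f^\circ(x_t))_{t\le N}$. By (10) and $\Lambda/(2N)\le\varepsilon_1/2$,
$$v^\top\mathbf f^\circ\le B\sqrt{v^\top\mathbf Kv}\le B\sqrt\Lambda\,\|\mathbf J^\top v\|_2+\varepsilon\|v\|_1\qquad\text{for all }v.$$
The right side is the support function of the compact convex set
$$\{\mathbf J\Delta+e:\ \|\Delta\|_2\le B\sqrt\Lambda,\ \|e\|_\infty\le\varepsilon\}.$$
Hence $\mathbf f^\circ$ belongs to this set. Fix a corresponding $\Delta$ and put $\theta^\circ=\theta_1+\Delta$. Note that $\|\Delta\|_2^2\le\varepsilon^2N$.

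**Step 4: the trajectory.** The Hessian of $f(x;\cdot)$ is block diagonal, with one block for each neuron. By Lemma 1, on the ball of radius $N$ around $\theta_1$ its operator norm is at most
$$\beta=CM(m^{1/4}+N)/\sqrt m\le\varepsilon/(6N^2).$$
On this ball, $\|\nabla_\theta f(x_t;\theta)\|_2\le\sqrt{3/2}+\beta N\le2$ for all $t$. Since $|\ell'|\le1$, each step has length at most $2\varepsilon$. By induction, all iterates stay in the ball.

Put $u_t=f(x_t;\theta_t)$ and $z_t=u_t+\langle\nabla_\theta f(x_t;\theta_t),\theta^\circ-\theta_t\rangle$. Expanding $f(x_t;\theta^\circ)$ once at $\theta_t$ and once at $\theta_1$ gives
$$|z_t-(\mathbf J\Delta)_t|\le3\beta N^2\le\varepsilon/2.$$
So $|z_t-f^\circ(x_t)|\le3\varepsilon/2$.

Let $g_t$ be the loss gradient at step $t$. By convexity of $\ell$ and the update rule,
$$\ell(y_tu_t)-\ell(y_tz_t)\le\langle g_t,\theta_t-\theta^\circ\rangle=\frac{\|\theta_t-\theta^\circ\|_2^2-\|\theta_{t+1}-\theta^\circ\|_2^2}{2\varepsilon}+\frac\varepsilon2\|g_t\|_2^2.$$
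Summing over $t$ and using that $\ell$ is 1-Lipschitz, we obtain
$$\frac1N\sum_t\ell(y_tu_t)\le\frac1N\sum_t\ell(y_tf^\circ(x_t))+\frac{3\varepsilon}2+\frac\varepsilon2+2\varepsilon.\tag{11}$$
This holds for every outcome in $\mathcal E$, so it does not matter that $\theta^\circ$ depends on the sample.

**Step 5: expectation.** Clipping increases each loss by at most $\varepsilon$, and the clipped loss is at most $1+\log(1/\varepsilon)\le1/\varepsilon$. The event $\mathcal E^c$ therefore contributes at most $\varepsilon$ to the expected average clipped loss.

Since $\theta_t$ is independent of $(x_t,y_t)$, this expected average equals $\mathbb ER(\hat f)$. With (11), we obtain $\mathbb ER(\hat f)\le R(f^\circ)+6\varepsilon$. $\square$

### D.2 Proof of Corollary 4

Consider a stable run, and let $z=y_tf_t(x_t)$. Since $-z\ell'(z)=z/(1+e^z)\le1/2$,
$$\|f_{t+1}\|_K^2\le\|f_t\|_K^2-2\eta_tz\ell'(z)+\eta_t^2\le\|f_t\|_K^2+72.\tag{12}$$
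Every function reached within $T$ steps thus has squared norm at most $72T$, and Theorem 3 applies. $\square$

**Remark (width independent of $M$):** The only property of $K_\star$ used in Step 1 is (3). Consider the random Fourier features $\sqrt2\cos(\sqrt u\,\langle w,x\rangle+b)$ of Rahimi and Recht (2007). Take $w$ standard Gaussian, $b$ uniform on $[0,2\pi]$, and $\log u$ uniform on $[0,\log(8M)]$. Their kernel is $\mathbb E\,e^{-u(1-t)}$.

Let $Y_k$ have the Gamma distribution with shape $k$ and scale one. For $1\le k\le2M$, the coefficient of $t^k$ in this kernel is
$$\frac{\mathbb P(1\le Y_k\le8M)}{k\log(8M)}\ge\frac{1/e-1/4}{k\log(8M)}.$$
The constant coefficient is at least $c/\log(8M)$, so (3) holds.

Train only the output weights of $m$ such features, scaled by $m^{-1/2}$. The features are bounded and the Hessian vanishes, so the proof above works for $m\ge N^C$.

## E Limits of fixed architectures and label-free search

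### E.1 Relevant Lemmas

In this appendix we also write $K(x,x')$ for the value of a kernel at two inputs. Define its *alignment* with $\mathcal D$ by
$$\mathrm{al}(K,\mathcal D)=\mathbb E[yy'K(x,x')],$$
where $(x,y)$ and $(x',y')$ are independent draws from $\mathcal D$.

**Lemma 6.** *Let $K$ have diagonal at most one, and let $A=\mathrm{al}(K,\mathcal D)$. Then*
$$R_T(K)\ge\log2-\sqrt{18TA}.$$
*If $A>0$, run SGD with step size $A/4$ on $T\ge64/A$ i.i.d. examples. A uniformly random iterate then has expected risk at most $\log2-A/4$.*

*Proof.* Let $\mu=\mathbb E[yK(x,\cdot)]$. Then $\|\mu\|_K^2=A$ and $\mathbb E[yf(x)]=\langle f,\mu\rangle_K$. We use
$$\log2-z/2\le\ell(z)\le\log2-z/2+z^2/8.$$
The left inequality gives $R(f)\ge\log2-\frac12\|f\|_K\sqrt A$. With (12), this proves the first claim.

The right inequality and $|\mu(x)|\le\sqrt A$ give $R(2\mu)\le\log2-A/2$. Apply the telescoping argument of Step 4 in the RKHS, with comparator $2\mu$ and step size $\eta=A/4$. The expected excess risk is at most $4A/(2\eta T)+\eta/2\le A/4$. $\square$

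We now define a distribution $\mathcal D_l$ on the circle, for constants $b\le1\le a$ to be chosen. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $U$ uniformly from $[0,1]$. Set
$$x=(\cos\omega,\sin\omega),\qquad\omega=(ay+bU)/\sqrt{\gamma_l}.$$
We only use $l\ge l_0$, where the constant $l_0$ satisfies $2a+b\le\sqrt{\gamma_{l_0}}$.

**Lemma 7.** *The constants $a$ and $b$ can be chosen so that $\mathrm{al}(K_l^{\tanh},\mathcal D_l)\ge1/4$ for all $l\ge l_0$. Moreover, for all $K\in\mathcal S_D$ and $l,l'\ge l_0$,*
$$\mathrm{al}(K,\mathcal D_l)^2\,\mathrm{al}(K,\mathcal D_{l'})\le CD^4\gamma_l/\sqrt{\gamma_{l'}}.$$

*Proof.* For two independent draws, let $s=1-\langle x,x'\rangle$. Since $|\omega-\omega'|\le1$,
$$(\omega-\omega')^2/3\le s\le(\omega-\omega')^2/2.$$
So $s\le b^2/\gamma_l$ if $y=y'$, and $s\ge a^2/(3\gamma_l)$ otherwise. Take $b$ small and $a$ large. By Lemma 5(b), $K_l^{\tanh}(1-s)$ is at least $3/4$ in the first case and at most $1/4$ in the second. This proves the first claim.

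We have $s\le C/\gamma_l$ always, and $\mathbb P(s\le u)\le C\sqrt{\gamma_lu}$ for all $u>0$. The latter implies
$$\mathbb E\min(1,u/s)=\int_0^1\mathbb P(s\le u/z)\,dz\le C\sqrt{\gamma_lu}.$$
Since $\mathbb E[yy']=0$, the alignment is at most both $\mathbb EK(1-s)$ and $\mathbb E[1-K(1-s)]$. If $K$ has gain $\Gamma$, Lemma 5(a) therefore gives
$$\mathrm{al}(K,\mathcal D_l)\le C\sqrt{D^3\gamma_l/\Gamma},\qquad\mathrm{al}(K,\mathcal D_{l'})\le CD\Gamma/\sqrt{\gamma_{l'}}.$$
Multiplying the square of the first bound by the second eliminates $\Gamma$. $\square$

### E.2 Proof of Theorem 5

**Part (i).** Let $\bar K_0$ be the average of $K_0$ over simultaneous rotations of its two arguments. By Bochner's theorem on the circle,
$$\bar K_0(x,x')=\sum_{j\in\mathbb Z}\pi_je^{\mathrm ij(\omega-\omega')},\qquad\pi_j\ge0,\quad\sum_j\pi_j\le1.$$
The frequency $j=0$ contributes nothing to the alignment. For $j\ne0$,
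$$\big|\mathbb E_{\mathcal D_l}[ye^{\mathrm ij\omega}]\big|^2=\sin^2\!\Big(\frac{ja}{\sqrt{\gamma_l}}\Big)\,\big|\mathbb E\,e^{\mathrm ijbU/\sqrt{\gamma_l}}\big|^2\le C\min\Big(\frac{j^2}{\gamma_l},\frac{\gamma_l}{j^2}\Big).$$
The gains $\gamma_l$ grow geometrically, so $\sum_{l\ge l_0}\mathrm{al}(\bar K_0,\mathcal D_l)\le C$.

Hence there are $l\in[l_0,L]$ and a rotation $\mathcal D$ of $\mathcal D_l$ with $\mathrm{al}(K_0,\mathcal D)\le C/L$. The kernel $K_l^{\tanh}\in\mathcal S_L$ is rotation invariant, so its alignment with $\mathcal D$ is at least $1/4$. Lemma 6 gives both claims.

**Part (ii).** Fix an integer $\kappa$ with $\chi_-^\kappa\ge\chi_+^4$, and put
$$l_i=\kappa^i\lfloor L/\kappa^{2k}\rfloor,\qquad i=1,\dots,2k.$$
For large $L$, these depths lie in $[l_0,L]$. If $i<j$, then $\gamma_{l_j}\ge\gamma_{l_i}^4$, so the bound in Lemma 7 for this pair is at most $CD^4\chi_-^{-l_1}$.

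It follows that each $K'\in\mathcal S_D$ has at most one index $i$ with
$$\mathrm{al}(K',\mathcal D_{l_i})>\big(CD^4\chi_-^{-l_1}\big)^{1/3}.$$
If $c_k$ is small enough and $L$ is large, this threshold is at most $e^{-2c_kL}/18$.

Define task $i$ as follows. Draw $j$ uniformly from $\{1,\dots,2k\}$, and draw $(x,y)$ from $\mathcal D_{l_j}$. If $j\ne i$, replace $y$ by an independent fair sign. The alignment of any kernel with task $i$ is its alignment with $\mathcal D_{l_i}$ divided by $4k^2$.

All $2k$ tasks have the same input distribution, so the list selected by a label-free rule has the same law for all of them. For every list of $k$ kernels, there are at least $k$ tasks on which every listed kernel has alignment at most $e^{-2c_kL}/18$. By averaging, some fixed task $i$ has this property with probability at least $1/2$.

On that task, $K_{l_i}^{\tanh}\in\mathcal S_L$ has alignment at least $1/(16k^2)$. Choosing $c_k\le1/(1024k^2)$ and applying Lemma 6 gives both claims. $\square$
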